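# Minimal perturbation spaces and the complexity of stability in semi-infinite vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Chuong, Huy and Yao characterized lower and upper semicontinuity of the Pareto solution map under arbitrary continuous perturbations, at problems where the constraint set map is lower semicontinuous. We determine how far the perturbation space can be reduced when there are at least two objectives and the decision space is compact, metric and without isolated points. The least dimension for which either criterion survives is $\sigma+1$, where $\sigma$ is the least dimension of a sphere in which the decision space embeds. Exactly $\sigma+2$ parameters are needed to test both properties without the assumption on the constraints. For a convex body in $\mathbb R^n$ and free right-hand sides, every space of objective perturbations of dimension at most $n$ makes lower semicontinuity a $\boldsymbol\Pi^1_2$-complete property of the continuous data. Canonical perturbations do the same. Thus, in these models, neither the known criterion nor any other criterion of comparable logical form is valid.

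**Mathematics Subject Classification** 90C31 · 90C29 · 90C34 · 03E15

**Keywords** Semi-infinite vector optimization · Pareto solution map · Semicontinuity · Canonical perturbations · Projective sets

## 1 Introduction

Let $(\Omega,d)$ and $T$ be nonempty compact metric spaces. Write $C[\Omega,\mathbb R^s]$ for the space of continuous maps from $\Omega$ to $\mathbb R^s$ with the maximum norm, and give
$$P:=C[\Omega,\mathbb R^s]\times C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m]$$
the sum norm. Each $p=(f,g,b)\in P$ determines the *semi-infinite vector optimization problem*
$$\min\nolimits_{\mathbb R^s_+} f(x)\quad\text{subject to}\quad x\in C(p):=\{x\in\Omega\mid g(x,t)\le b(t)\ \ \forall t\in T\}.$$
Its sets of Pareto and weak Pareto solutions are denoted by $\mathcal S(p)$ and $\mathcal S^w(p)$.

Continuity of weak Pareto solution maps was studied by Yu [13] and by Chen and Craven [3]. Xiang and Zhou [12] and Xiang and Yin [11] characterized the semicontinuity properties of $\mathcal S$ for a fixed feasible set. Chuong, Huy and Yao [5] extended their criteria to all problems at which $C$ is lower semicontinuous. Later work treats noncompact constraints [6] and quasiconvex data [4].

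The necessity proofs in [5] draw on the whole space $C[\Omega,\mathbb R^s]$, but much smaller spaces are customary in parametric optimization. The *canonical perturbations* of Cánovas, Klatte, López and Parra [2] add a linear function to the objective and a continuous function to $b$. Nonconvex vector problems under linear perturbations are considered in [9]. We ask which subspaces of $P$ support the criteria of [5], and whether other criteria are possible on smaller subspaces.

Let $s\ge2$, and let $\sigma(\Omega)$ be the least $k$ such that $\Omega$ embeds in the sphere $\mathbb S^k$, with $\sigma(\Omega)=\infty$ if there is none. We prove the following.

1. If $\Omega$ has no isolated points, each criterion of [5] requires $\sigma(\Omega)+1$ independent perturbations of the objective, however the constraints are perturbed. This number suffices (Theorem 4.1). The least dimension of a subspace that tests both semicontinuity properties at *every* $p\in P$ is $\sigma(\Omega)+2$ (Theorem 4.3).

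2. Let $\Omega$ be a convex body in $\mathbb R^n$. Keep $g$ fixed, perturb $b$ freely, and perturb $f$ either by linear maps or within any space of dimension at most $n$. Then lower semicontinuity of $\mathcal S$ is $\boldsymbol\Pi^1_2$-complete. For a suitable space of dimension $n+1$ it is only $\boldsymbol\Pi^1_1$-complete (Theorem 5.1 and Corollary 5.3).

3. For such $\Omega$ and $s\ge3$, linear perturbations of the objective give $\boldsymbol\Pi^1_2$-completeness even with fixed constraints (Theorem 5.4).

The second result excludes every criterion of the form "there is a certificate (multipliers, a modulus, a growth function) such that a Borel condition holds for all points, sequences and perturbations". Our examples have continuous, nonconvex data, and we claim no lower bounds for convex problems.

The nearest precedent for the first result is in approximation theory. Shashkin [10] determined the least size of a Korovkin system on a compact space from its embeddings in spheres, and we borrow his passage from extreme points of an evaluation map to such an embedding. Our upper bounds adapt the peaked perturbations of [5,12]. The coding in Sect. 5 uses Hurewicz's idea of testing whether a compact set lies in a fixed countable dense set; see [8, Sect. 27]. Complete sets of the second projective level are known in other parts of analysis [1], [8, Sect. 37]. We know of no earlier example in the stability theory of optimization.

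Section 2 fixes terminology and recalls the results we use. Section 3 provides two constructions. The dimension bounds are proved in Sect. 4 and the completeness results in Sect. 5.

## 2 Preliminaries

We assume $s\ge2$ throughout. The relations $\le$ and $<$ between vectors hold componentwise, $e:=(1,\dots,1)$, and $e_i$ is the $i$th unit vector. A point $z$ *dominates* $x$ if $f(z)\le f(x)$ and $f(z)\ne f(x)$. Thus $\mathcal S(p)$ consists of the feasible points dominated by no feasible point, and $\mathcal S^w(p)$ consists of the feasible $x$ for which no feasible $z$ has $f(z)<f(x)$. Minimizing $\sum_i f_i$ over $\{z\in C(p)\mid f(z)\le f(x)\}$ shows that
$$\text{for each }x\in C(p)\text{ there is }z\in\mathcal S(p)\text{ with }f(z)\le f(x).\tag{2.1}$$

A multifunction is *lower semicontinuous* (lsc) at a point if its value there is nonempty and each open set meeting this value meets all nearby values. It is *upper semicontinuous* (usc) at a point if each open set containing its value there contains all nearby values. Put
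$$P_r:=\{p\in P\mid C\text{ is lsc at }p\},\qquad G_p(x):=\max_{t,i}\,(g_i(x,t)-b_i(t)).$$
Points with $G_p<0$ stay feasible near $p$. Hence $p\in P_r$ whenever $C(p)=\operatorname{cl}\{G_p<0\}\ne\emptyset$. In particular, every $p=(f,0,e)$ lies in $P_r$, and for such $p$ we have $C(p+q)=\Omega$ when $\|q\|\le1$.

**Theorem 2.1** [5, Theorems 4.1 and 5.1] *Let $p=(f,g,b)\in P_r$. Then $\mathcal S$ is usc at $p$ if and only if $\mathcal S(p)=\mathcal S^w(p)$. It is lsc at $p$ if and only if the following holds:*

(L) *every neighborhood $V$ of a point of $\mathcal S(p)$ contains some $\bar x\in\mathcal S(p)$ with $f^{-1}(f(\bar x))\cap C(p)\subset V$.*

**Definition 2.2** Let $M$ be a linear subspace of $P$.

(i) The *objective part* of $M$ is its projection to $C[\Omega,\mathbb R^s]$.

(ii) $\mathcal S$ is *$M$-lsc* (*$M$-usc*) at $p$ if $M\ni q\mapsto\mathcal S(p+q)$ is lsc (usc) at $0$.

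(iii) $\Lambda(M):=\{p\in P_r\mid\mathcal S\text{ is }M\text{-lsc at }p\}$.

Given $p$ and $M$, call $x$ *persistent* if $\operatorname{dist}(x,\mathcal S(p+q))\to0$ as $q\to0$ in $M$. Persistent points form a closed set. If $\mathcal S(p)\neq\emptyset$, then $M$-lower semicontinuity means that all points of $\mathcal S(p)$ are persistent.

We use the following facts from [8, Sects. 14, 32 and 37]. In Polish spaces, *analytic* sets are the projections of Borel sets, and $\boldsymbol\Pi^1_1$ sets are their complements. Projections of $\boldsymbol\Pi^1_1$ sets form the class $\boldsymbol\Sigma^1_2$, and their complements form $\boldsymbol\Pi^1_2$. These classes are closed under countable unions, countable intersections and continuous preimages, and each of the last two contains the first two. A set in a class is *complete* for it if every subset of $\mathcal K:=\{0,1\}^{\mathbb N}$ in that class is its preimage under a continuous map. A $\boldsymbol\Pi^1_2$-complete set is not $\boldsymbol\Sigma^1_2$.

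**Lemma 2.3** *The set $\Lambda(P)$ is $\boldsymbol\Pi^1_1$, and $\Lambda(M)$ is $\boldsymbol\Pi^1_2$ for every closed subspace $M$.*

*Proof* Let $V$ run through a countable base of $\Omega$. The graph of $C$ is closed, so the sets $E_V:=\{p\mid C(p)\cap V\ne\emptyset\}$ are $F_\sigma$. Hence $P_r=E_\Omega\cap\bigcap_V((P\setminus E_V)\cup\operatorname{int}E_V)$ is Borel.

The relation "$z$ is feasible and dominates $x$" is $F_\sigma$ in $(p,x,z)$, and projection along the compact space $\Omega$ preserves this class. So the graph of $\mathcal S$ is Borel, and $R_V:=\{p\mid\mathcal S(p)\cap V\ne\emptyset\}$ is analytic. A point $p\in P_r$ belongs to $\Lambda(M)$ exactly when, for every $V$,
$$p\notin R_V\quad\text{or}\quad\exists k\in\mathbb N\ \forall q\in M\ \big(\|q\|<1/k\Rightarrow p+q\in R_V\big).$$
The second alternative defines a $\boldsymbol\Pi^1_2$ set, which is open when $M=P$. □

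For $\omega\in\mathcal K$ put
$$u(\omega):=\sum_{i\ge1}2\omega_i3^{-i},\qquad w(\omega):=1-\sum_{i\ge1}\omega_i2^{-i}.$$
Let $Q$ be the set of sequences $v1000\ldots$, where $v$ is a finite word. In the lexicographic order $u$ is strictly increasing and $w$ is nonincreasing. Moreover, $w$ takes equal values precisely on the pairs $v0111\ldots$, $v1000\ldots$. Therefore
$$\omega\in Q\iff\exists\,\omega'\ne\omega:\ u(\omega')\le u(\omega),\ w(\omega')\le w(\omega).\tag{2.2}$$

**Lemma 2.4** (i) *If $Y$ is a compact metric space and $E\subset Y$ is analytic, there is a continuous $D:Y\times\mathcal K\to[0,1]$ with $E=\{y\mid\exists\,\omega\notin Q:\ D(y,\omega)=0\}$.*

(ii) *If $A\subset\mathcal K$ is $\boldsymbol\Pi^1_2$, there is a continuous $D:\mathcal K^3\to[0,1]$ with*
$$y\in A\iff\forall\tau\in\mathcal K\ \exists\,\omega\notin Q:\ D(y,\tau,\omega)=0.\tag{2.3}$$

*Proof* Since $Q$ is countable and dense, $\mathcal K\setminus Q$ is homeomorphic to $\mathbb N^{\mathbb N}$ [8, Theorem 7.7]. So $E$ is the projection of a closed subset of $Y\times(\mathcal K\setminus Q)$. Let $D$ vanish exactly on the closure of this subset in $Y\times\mathcal K$. For (ii), write $A=\{y\mid\forall\tau\ (y,\tau)\in E\}$ with $E\subset\mathcal K^2$ analytic, and apply (i). □

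## 3 Problems with prescribed data on a closed set

The first proposition lets us design a problem on a closed subset of $\Omega$ and disregard the remaining points.

**Proposition 3.1** *Let $X\subset\Omega$ be nonempty and closed, let $Y$ be a compact metric space, and let $H\subset C[\Omega,\mathbb R]$ be a finite-dimensional subspace. Any continuous maps $(y,x)\mapsto F_y(x)\in\mathbb R^s$ on $Y\times X$ and $G:X\to\mathbb R$ have continuous extensions $(y,x)\mapsto f_y(x)$ to $Y\times\Omega$ and $G$ to $\Omega$ with the following properties.*

(i) *For each $x\notin X$ there is $z\in X$ such that*
$$(f_y+h)(z)<(f_y+h)(x),\qquad(G+\gamma)(z)<(G+\gamma)(x)$$
*whenever $y\in Y$ and $\gamma,h_1,\dots,h_s$ lie in the unit ball of $H$.*

(ii) *Every zero of $G$ outside $X$ belongs to $\operatorname{cl}\{G<0\}$.*

*Proof* Take Tietze extensions $\tilde F$ and $\tilde G$. The components of all the $\tilde F_y$, the function $\tilde G$ and the unit ball of $H$ form a compact subset $\mathcal F$ of $C[\Omega,\mathbb R]$. The function
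$$\lambda(x):=3\min_{z\in X}\Big(d(x,z)+\max_{v\in\mathcal F}|v(x)-v(z)|\Big)$$
is continuous and vanishes exactly on $X$. With $z$ a minimizer, (i) holds for $f_y:=\tilde F_y+\lambda e$ and $G':=\tilde G+\lambda$. Put
$$G:=G'+\operatorname{dist}\big(\cdot\,,X\cup\operatorname{cl}\{G'<0\}\big).$$
This preserves (i) and the values on $X$. Also $\{G<0\}=\{G'<0\}$, and $G>0$ outside $X\cup\operatorname{cl}\{G'<0\}$. This gives (ii). □

We always let $H$ contain the components of the objective perturbations under discussion. By (i), for $\|h\|\le1$ *the Pareto solutions of $f_y+h$ are exactly those of the problem restricted to $X$*. This applies when the feasible set is $\Omega$, a sublevel set of $G$, or $\{G+\gamma\le0\}$ with $\gamma$ as in (i).

Next let $L\subset C[\Omega,\mathbb R^s]$ be a finite-dimensional subspace with the following property:

(H) *there are a closed set $Z\subset\Omega$ without isolated points and a point $c\in Z$ such that every $h\in L$ satisfying $h\le h(c)$ on $Z$ is constant on $Z$.*

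We construct dominated points near $c$, one of which becomes undominated under any small $h\in L$ that is not constant on $Z$. Put
$$\operatorname{osc}h:=\max\{|h_i(x)-h_i(z)|\mid x,z\in Z,\ 1\le i\le s\}.$$
If $\operatorname{osc}h=1$, then $h_i(a)>h_i(c)$ for some $i$ and some $a\in Z$, by (H). Modulo maps that are constant on $Z$, the set $\{h\in L\mid\operatorname{osc}h=1\}$ is compact. Hence there are distinct points $a_1,\dots,a_r\in Z\setminus\{c\}$ with $r\geq 1$, disjoint neighborhoods $U_0,U_1,\dots,U_r$ of $c,a_1,\dots,a_r$, and $\kappa\in(0,1]$ such that each $h\in L$ admits $i$ and $j\geq1$ with
$$h_i(z)-h_i(x)\ge\kappa\operatorname{osc}h\qquad\forall x\in U_0\cap Z,\ z\in U_j\cap Z.\tag{3.1}$$

For $k\ge1$ let $j(k)\in\{1,\dots,r\}$ be congruent to $k$ modulo $r$. Choose distinct points $x_k\in U_0\cap Z$ and $z_k\in U_{j(k)}\cap Z$, different from $c$ and the $a_j$, with $x_k\to c$ and $d(z_k,a_{j(k)})\to0$. Put $\rho_k:=2^{-k-3}$ and $\delta_k:=\kappa\rho_{k+r}$. On the closed set
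$$X_0:=\{c,a_1,\dots,a_r\}\cup\{x_k,z_k\mid k\ge1\}$$
define a continuous map by
$$F(c)=F(a_j):=0,\qquad F(z_k):=2^{-k}(e_1-e_2),\qquad F(x_k):=F(z_k)+\delta_ke.\tag{3.2}$$
Its undominated points are $c$, the $a_j$ and the $z_k$.

**Proposition 3.2** *Extend $F$ to a set $X$ with $X_0\subset X\subset Z$ so that its second component is nonnegative on $X\setminus X_0$. Let $h\in L$, and consider domination with respect to $F+h$.*

(i) *If $\operatorname{osc}h\le\rho_k$, no point of $X$ other than $z_k$ dominates $x_k$. If $\operatorname{osc}h<\delta_k$, no point of $X$ dominates $z_k$.*

(ii) *For each $\eta\in(0,\rho_r]$ there is $k$ such that $\delta_k<\eta\le\rho_k<2^r\eta$ and such that, if $\operatorname{osc}h=\eta$, then $z_k$ does not dominate $x_k$.*

*Proof* (i) At $x_l$ and $z_l$ with $l<k$, the first component of $F$ exceeds its values at $x_k$ and $z_k$ by at least $3\rho_k$. At all other points of $X\setminus\{x_k,z_k\}$ the second component does so. Adding $h$ changes these differences by at most $\operatorname{osc} h\leq\rho_k$. Finally, $(F+h)(z_k)<(F+h)(x_k)$ when $\operatorname{osc}h<\delta_k$.

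(ii) Take $i,j$ from (3.1). The inequalities $\rho_{k+r}<\eta\le\rho_k$ hold for $r$ consecutive positive integers $k$. Choose the one with $j(k)=j$. If $\operatorname{osc}h=\eta$, then $h_i(z_k)-h_i(x_k)\ge\kappa\eta>\delta_k$, so the $i$th component of $F+h$ is larger at $z_k$ than at $x_k$. □

## 4 Dimension of the perturbation space

In this section $\Omega$ has no isolated points and $\sigma:=\sigma(\Omega)$. A lower bound equal to $\infty$ means that no finite dimension suffices.

**Theorem 4.1** *Consider the following properties of a subspace $M\subset P$:*

(a) *for every $p\in P_r$, if $\mathcal S$ is $M$-lsc at $p$, then (L) holds;*

(b) *for every $p\in P_r$, if $\mathcal S$ is $M$-usc at $p$, then $\mathcal S(p)=\mathcal S^w(p)$.*

*If $M$ has either property, its objective part has dimension at least $\sigma+1$. If $\sigma<\infty$, some subspace of $C[\Omega,\mathbb R^s]\times\{0\}\times\{0\}$ of dimension $\sigma+1$ has both.*

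*Proof* For the lower bounds we may assume that the objective part $L$ has finite dimension $\ell$.

Assume (a), and define $\varphi:\Omega\to L^*$ by $\varphi(x)(h):=\sum_ih_i(x)$. Suppose that $\varphi(x)=\varphi(x')$ with $x\ne x'$. Extend $F=0$ from $\{x,x'\}$ by Proposition 3.1, and let $p:=(f,0,e)$. The perturbed values at $x$ and $x'$ have the same sum of components, so neither point dominates the other. Hence $\mathcal S(p+q)=\{x,x'\}$ for all small $q\in M$, although (L) fails. Thus $\varphi$ is injective.

Suppose next that some $\varphi(c)$ lies in the relative interior of $\operatorname{conv}\varphi(\Omega)$. If $h\in L$ and $h\le h(c)$ on $\Omega$, then $h$, viewed as a functional on $L^*$, attains its maximum over this convex set at $\varphi(c)$. So $\sum_ih_i$ is constant on $\Omega$, and therefore $h$ is constant. Thus (H) holds with $Z=\Omega$.

Extend (3.2) from $X_0$ by Proposition 3.1 and let $p:=(f,0,e)$. By Proposition 3.2(i), each $z_k$ is persistent, and hence so is each $a_j$. Let $q\in M$ be small, with objective component $h$. If $\operatorname{osc}h=0$, then $c\in\mathcal S(p+q)$. Otherwise Proposition 3.2 with $\eta=\operatorname{osc}h$ gives $x_k\in\mathcal S(p+q)$, where $k\to\infty$ as $q\to0$. Hence $c$ is persistent and $\mathcal S$ is $M$-lsc at $p$. But $\mathcal S(p)\cap U_0=\{c\}$ and $f(a_1)=f(c)$, so (L) fails, contrary to (a).

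Consequently $\varphi$ embeds $\Omega$ in the relative boundary of a compact convex set of dimension at most $\ell$. That boundary is homeomorphic to a sphere of dimension at most $\ell-1$, so $\ell\ge\sigma+1$.

Now assume (b), and put $\varphi(x)(h):=h_1(x)$ instead. Suppose that $\varphi(c)$ is a convex combination of $\varphi(a_1),\dots,\varphi(a_r)$ with all $a_j\ne c$. Extend
$$F(a_j):=0,\qquad F(c):=(0,1,\dots,1)$$
by Proposition 3.1, and let $p:=(f,0,e)$. For each $h\in L$ some $j$ satisfies $h_1(a_j)\le h_1(c)$, and this $a_j$ dominates $c$ if $\|h\|<1/2$. Thus $\mathcal S(p+q)\subset\{a_1,\dots,a_r\}=\mathcal S(p)$ for small $q\in M$. On the other hand $f_1\ge0$ on $\Omega$, so $c\in\mathcal S^w(p)\setminus\mathcal S(p)$, contrary to (b). Hence $\varphi$ is injective and all its values are extreme points of $\operatorname{conv}\varphi(\Omega)$. Again $\ell\ge\sigma+1$.

For the last assertion, take an embedding $\iota:\Omega\to\mathbb S^\sigma$ and put
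$$M:=\{(\langle a,\iota(\cdot)\rangle e,0,0)\mid a\in\mathbb R^{\sigma+1}\},\qquad\psi_{\bar x}:=1-\langle\iota(\bar x),\iota(\cdot)\rangle.$$
The function $\psi_{\bar x}$ is nonnegative and vanishes only at $\bar x$. Additive constants in the objective do not affect solutions, so the perturbations $\pm\varepsilon\psi_{\bar x}e$ are available.

If $\bar x\in\mathcal S^w(p)\setminus\mathcal S(p)$, then $\bar x$ is a Pareto solution for $f+\varepsilon\psi_{\bar x}e$ for every $\varepsilon>0$. The open set $\Omega\setminus\{\bar x\}$ shows that $\mathcal S$ is not $M$-usc at $p$. This proves (b).

Suppose that (L) fails for a neighborhood $V$ of $\bar x\in\mathcal S(p)$. By (2.1), each feasible $x$ then admits a feasible $z\notin V$ with $f(z)\le f(x)$. Let $\mu:=\inf_{\Omega\setminus V}\psi_{\bar x}>0$. For every $\varepsilon>0$, the objective $f-\varepsilon\psi_{\bar x}e$ has no Pareto solution in the neighborhood $\{\psi_{\bar x}<\mu\}$ of $\bar x$. This proves (a). □

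**Example 4.2** Let $\Omega=[-1,1]$, $f(x)=(0,1-x^2)$ and $p=(f,0,e)$. Then $\mathcal S(p)=\{-1,1\}$ and $\mathcal S^w(p)=\Omega$. After adding $(\alpha_1x,\alpha_2x)$ to $f$, an endpoint minimizing $\alpha_1x$ dominates every $x$ with $1-x^2>2|\alpha_2|$. So $\mathcal S$ is usc under linear perturbations. Adding $\varepsilon x^2e$ makes $0$ a Pareto solution and reveals the instability.

Removing the assumption $p\in P_r$ costs exactly one parameter.

**Theorem 4.3** *The least dimension of a subspace $M\subset P$ such that, at every $p\in P$, $M$-lower semicontinuity of $\mathcal S$ implies lower semicontinuity and $M$-upper semicontinuity implies upper semicontinuity, is $\sigma+2$.*

*Proof* Let $\sigma<\infty$, and let $M$ consist of the triples $(\psi e,\psi e,0)$, where $\psi$ is an affine function of $\iota$. Then $\dim M\le\sigma+2$.

Suppose that $\mathcal S$ is not usc at $p$. There are $p_k\to p$ and points of $\mathcal S(p_k)$ converging to some $\bar x\in C(p)\setminus\mathcal S(p)$. No $z$ satisfies both $G_p(z)<0$ and $f(z)<f(\bar x)$, since it would eventually be feasible and dominate those points. Hence $\bar x$ is a Pareto solution after the perturbation given by $\psi=\varepsilon\psi_{\bar x}$, for every $\varepsilon>0$. So $\mathcal S$ is not $M$-usc at $p$.

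Suppose that $\mathcal S(p)\ne\emptyset$ and $\mathcal S$ is not lsc at $p$. There are $\bar x\in\mathcal S(p)$, an open neighborhood $V\ne\Omega$ of $\bar x$, and $p_k\to p$ with $\mathcal S(p_k)\cap V=\emptyset$. If $G_p(x)<0$, applying (2.1) to $p_k$ and passing to a limit gives $z\in C(p)\setminus V$ with $f(z)\le f(x)$. Perturb by $\psi=\varepsilon(\mu-\psi_{\bar x})$, where $\mu:=\min_{\Omega\setminus V}\psi_{\bar x}$. A feasible point $x$ of the new problem with $\psi_{\bar x}(x)<\mu$ has $G_p(x)<0$. The corresponding $z$ has $\psi(z)\le0<\psi(x)$, so it stays feasible and dominates $x$. Thus $\bar x$ is not persistent.

Conversely, let $M$ have finite dimension $\ell$ and the stated property. Fix $t_0\in T$. For $q=(h,\gamma,\beta)\in M$ put $v_q(x,t):=\gamma_1(x,t)-\beta_1(t)$, and define $\chi:\Omega\to M^*$ by $\chi(x)(q):=v_q(x,t_0)$. We claim that there is no relation
$$\lambda_0\chi(c)=\sum_{j=1}^r\lambda_j\chi(a_j)\quad\text{with } r\ge1,\ \lambda_0\ge0,\ \lambda_1,\dots,\lambda_r>0,\ \text{all } a_j\ne c.\tag{4.1}$$

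Given one, apply Proposition 3.1 to $X=\{c,a_1,\dots,a_r\}$ with $F(a_j)=0$, $F(c)=e$ and $G=0$, including the functions $v_q(\cdot,t_0)$ in $H$. The extension $G$ is positive outside $X$. Define
$$\vartheta(t):=\max\{|v_q(x,t)-v_q(x,t_0)|\mid x\in\Omega,\ q\in M,\ \|q\|\le1\},$$
$$p:=\big(f,\,(G,0,\dots,0),\,(\vartheta,1,\dots,1)\big).$$
The function $\vartheta$ is continuous, and $\vartheta(t_0)=0$. For $q\in M$ with $\|q\|<1/2$ we have $C(p+q)=\{G+v_q(\cdot,t_0)\le0\}$. If $c$ is feasible, then by (4.1) so is some $a_j$, and it dominates $c$. Hence $\mathcal S(p+q)\subset\{a_1,\dots,a_r\}=\mathcal S(p)$, and $\mathcal S$ is $M$-usc at $p$. But adding $\varepsilon d(\cdot,c)$ to $G$ leaves $c$ as the only feasible point, so $\mathcal S$ is not usc at $p$. This contradiction proves the claim.

Since $\Omega$ is infinite, the case $\lambda_0=0$ gives $0\notin\operatorname{conv}\chi(\Omega)$. So some $q_0\in M$ satisfies $\chi(x)(q_0)>0$ for all $x$. By the claim, the map $x\mapsto\chi(x)/\chi(x)(q_0)$ is injective and all its values are extreme points of their convex hull. This hull lies in an affine hyperplane of $M^*$. Therefore $\sigma\le\ell-2$. □

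**Corollary 4.4** *If $\Omega$ is a convex body in $\mathbb R^n$, the least dimensions in Theorems 4.1 and 4.3 are $n+1$ and $n+2$. The first is attained by the objective perturbations*
$$L_{\rm quad}:=\{x\mapsto(\langle a,x\rangle+\lambda\|x\|^2)e\mid a\in\mathbb R^n,\ \lambda\in\mathbb R\}.$$

*Proof* Invariance of domain gives $\sigma=n$. The sufficiency proof of Theorem 4.1 works with $\psi_{\bar x}(x)=\|x-\bar x\|^2$. □

## 5 Lower semicontinuity under restricted perturbations

Theorem 4.1 leaves open the possibility that a modification of (L) describes lower semicontinuity on small subspaces. We now exclude this. For a subspace $L\subset C[\Omega,\mathbb R^s]$ put
$$M_L:=L\times\{0\}\times C[T,\mathbb R^m].$$

**Theorem 5.1** *If $L$ is finite-dimensional and satisfies (H), then $\Lambda(M_L)$ is $\boldsymbol\Pi^1_2$-complete.*

*Proof* Let $A$ and $D$ be as in (2.3). By Lemma 2.3, it suffices to find a continuous map $y\mapsto p_y$ from $\mathcal K$ to $P_r$ such that $\mathcal S$ is $M_L$-lsc at $p_y$ exactly when $y\in A$. The right-hand side will select $\tau$, and the solutions near $c$ will be the witnesses $\omega$ in (2.3).

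*Step 1: the data.* Take $X_0$ and $F$ from (3.2). The set $X_0$ is closed and countable, and every nonempty open subset of $Z$ contains a Cantor set. We can therefore choose embeddings
$$\xi_k:\mathcal K^2\to(U_0\cap Z)\setminus X_0,\qquad\zeta_k:\mathcal K^2\to(U_1\cap Z)\setminus X_0\qquad(k\ge1)$$
with pairwise disjoint images, converging uniformly to $c$ and $a_1$ respectively. Let $X$ be the union of $X_0$ and these images. It is closed. Put
$$\beta_k(\tau):=4^{-k}(1+u(\tau)),$$
$$N_k(\tau,\omega):=\big(4^{-k-1}u(\omega)-\beta_k(\tau),\ 4^{-k}w(\omega),\ 0,\dots,0\big).$$
The numbers $\beta_k(\tau)$ are distinct, and together with $0$ they form a compact set $B$. Let $F_y:=F$ on $X_0$, and set
$$F_y(\zeta_k(\tau,\omega)):=N_k(\tau,\omega),\qquad F_y(\xi_k(\tau,\omega)):=N_k(\tau,\omega)+4^{-k}D(y,\tau,\omega)e,$$
$$G(c)=G(a_j):=0,\qquad G(x_k):=-\rho_k,\qquad G(z_k):=-\delta_k,$$
$$G(\xi_k(\tau,\omega))=G(\zeta_k(\tau,\omega)):=\beta_k(\tau).$$
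All values with index $k$ tend uniformly to $0$, so these maps are continuous, jointly in $y$.

Extend them by Proposition 3.1 and put $p_y:=(f_y,Ge,0)$. Then $y\mapsto p_y$ is continuous. The zeros of $G$ in $X$ are limits of points $x_k$ or $z_k$, where $G<0$. Together with Proposition 3.1(ii), this gives $p_y\in P_r$.

For $q=(h,0,b)\in M_L$ the feasible set of $p_y+q$ is $\{G\le\beta\}$, where $\beta:=\min_{t,i}b_i(t)$. For small $q$ only points of $X$ matter. In particular,
$$\mathcal S(p_y)=\{c,a_1,\dots,a_r\}\cup\{z_k\mid k\ge1\}.$$
The second component of $F_y$ is nonnegative on $X\setminus X_0$, so Proposition 3.2 applies. Each $z_k$ stays feasible and undominated for small $q$. Thus the $z_k$ are persistent, and so are the $a_j$. It remains to decide whether $c$ is persistent.

*Step 2: perturbations with $\eta:=\max\{\operatorname{osc}h,-\beta\}>0$.* For small $q$, choose $k$ by Proposition 3.2(ii). The point $x_k$ is feasible because $-\rho_k\le-\eta\le\beta$, and in $X$ only $z_k$ can dominate it. If $\eta=-\beta$, then $z_k$ is infeasible because $\delta_k<\eta$. If $\eta=\operatorname{osc}h$, then $z_k$ does not dominate $x_k$. Hence $x_k\in\mathcal S(p_y+q)$, and $k\to\infty$ as $q\to0$.

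*Step 3: perturbations with $\eta=0$.* Now $h$ is constant on $X$ and $\beta\ge0$. If $\beta=0$, then $c\in\mathcal S(p_y+q)$. Otherwise let $\beta_k(\tau)$ be the largest element of $B$ not exceeding $\beta$. Note that $k\to\infty$ as $\beta\to0$. We claim that
$$\mathcal S(p_y+q)\cap U_0=\{\xi_k(\tau,\omega)\mid\omega\notin Q,\ D(y,\tau,\omega)=0\}.\tag{5.1}$$

The images of $\xi_l$ and $\zeta_l$ with $l<k$ are infeasible. For the feasible points we have the following.

- Each $x_l$ is dominated by $z_l$.
- The value at $\zeta_k(\tau,111\ldots)$ has first component at most $-\frac34 4^{-k}$ and all other components $0$. At $c$, and on the images of $\xi_l$ and $\zeta_l$ with $l>k$, the first component is at least $-\frac12 4^{-k}$ and the others are nonnegative. So all these points are dominated by $\zeta_k(\tau,111\ldots)$.
- If $\xi_k(\tau',\omega)$ and $\zeta_k(\tau',\omega)$ are feasible and $\tau'\ne\tau$, then $\beta_k(\tau')<\beta_k(\tau)$. Both are dominated by $\zeta_k(\tau,\omega)$.
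- The point $\xi_k(\tau,\omega)$ is dominated by $\zeta_k(\tau,\omega)$ if $D(y,\tau,\omega)>0$. By (2.2), it is dominated by some $\zeta_k(\tau,\omega')$ if $\omega\in Q$.

This proves the inclusion "$\subset$" in (5.1). It also shows that the value at each feasible point of $X\setminus X_0$ is at least $N_k(\tau,\omega')$ for some $\omega'$.

Conversely, let $D(y,\tau,\omega)=0$, and suppose that a feasible $z\in X$ dominates $\xi_k(\tau,\omega)$. The first component of $F$ is nonnegative on $X_0$, so $z\notin X_0$. Hence
$$N_k(\tau,\omega')\le F_y(z)\le N_k(\tau,\omega)$$
for some $\omega'$. Here $\omega'\ne\omega$, because $F_y(z)\ne N_k(\tau,\omega)$. By (2.2), $\omega\in Q$. This proves (5.1).

*Step 4: conclusion.* If $y\in A$, the set (5.1) is nonempty for all $k$ and $\tau$. Steps 2 and 3 then show that $c$ is persistent. If $y\notin A$, choose $\tau$ for which no $\omega\notin Q$ satisfies $D(y,\tau,\omega)=0$. The perturbations $q_k:=(0,0,\beta_k(\tau)e)$ tend to $0$, and $\mathcal S(p_y+q_k)\cap U_0=\emptyset$. So $c$ is not persistent. □

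For comparison, we locate the criterion of [5] in the same hierarchy.

**Proposition 5.2** *If $\Omega$ is uncountable, then $\Lambda(P)$ is $\boldsymbol\Pi^1_1$-complete.*

*Proof* Membership in $\boldsymbol\Pi^1_1$ is Lemma 2.3. Let $A\subset\mathcal K$ be $\boldsymbol\Pi^1_1$, and apply Lemma 2.4(i) to its complement. Choose embeddings $\xi,\zeta:\mathcal K\to\Omega$ with disjoint images, and put
$$F_y(\zeta(\omega)):=(u(\omega),w(\omega),0,\dots,0),\qquad F_y(\xi(\omega)):=F_y(\zeta(\omega))+D(y,\omega)e.$$
Extend by Proposition 3.1 and let $p_y:=(f_y,0,e)$. By (2.2),
$$\mathcal S(p_y)=\zeta(\mathcal K\setminus Q)\cup\{\xi(\omega)\mid\omega\notin Q,\ D(y,\omega)=0\}.$$
If $y\in A$, the second set is empty. Each solution is then the only point with its value, so (L) holds. If $y\notin A$, then (L) fails for $V=\Omega\setminus\zeta(\mathcal K)$. Now apply Theorem 2.1. □

**Corollary 5.3** *Let $\Omega$ be a convex body in $\mathbb R^n$.*

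(i) *If $\dim L\le n$, or if $L$ is the space of all linear maps $\mathbb R^n\to\mathbb R^s$, then $\Lambda(M_L)$ is $\boldsymbol\Pi^1_2$-complete. In particular, there are no Polish spaces $Y_1,Y_2$ and Borel set $R\subset P\times Y_1\times Y_2$ such that, for all $p\in P_r$,*
$$\mathcal S\text{ is }M_L\text{-lsc at }p\iff\exists y_1\in Y_1\ \forall y_2\in Y_2:\ (p,y_1,y_2)\in R.$$

(ii) *If $L$ contains the $(n+1)$-dimensional space $L_{\rm quad}$, then $\Lambda(M_L)=\Lambda(P)$, and this set is $\boldsymbol\Pi^1_1$-complete.*

*Proof* The linear maps satisfy (H) with $Z=\Omega$ and any interior point $c$. Let $\dim L\le n$, and define $\varphi:\Omega\to L^*$ by $\varphi(x)(h):=\sum_ih_i(x)$.

If some fiber of $\varphi$ is uncountable, it contains a Cantor set $Z$. For each $h\in L$ the sum $\sum_ih_i$ is constant on $Z$, so (H) holds with any $c\in Z$.

Otherwise all nonempty fibers are zero-dimensional. A continuous map of a compact metric space with such fibers does not lower topological dimension [7, Theorem VI 7], and an $n$-dimensional subset of $\mathbb R^n$ has an interior point [7, Theorem IV 3]. Hence $\dim L=n$, and some $\varphi(c)$ is interior to $\varphi(\Omega)$. If $h\le h(c)$ on $\Omega$, the functional $h$ on $L^*$ has a local maximum, so $h=0$. Thus (H) holds with $Z=\Omega$.

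Theorem 5.1 now gives completeness in (i). The displayed equivalence would make $\Lambda(M_L)$ a $\boldsymbol\Sigma^1_2$ set, which is impossible. Part (ii) follows from Corollary 4.4, Theorem 2.1 and Proposition 5.2. □

Theorem 5.1 uses an active constraint to select $\tau$. A third objective can take over this role.

**Theorem 5.4** *Let $s\ge3$, let $\Omega\subset\mathbb R^n$ contain a nondegenerate segment, and let $L$ be the space of linear maps. For every closed subspace $M'$ of $C[\Omega\times T,\mathbb R^m]\times C[T,\mathbb R^m]$, including $\{0\}$, the set $\Lambda(L\times M')$ is $\boldsymbol\Pi^1_2$-complete.*

*Proof* By Lemma 2.3, only a reduction is needed. Take $A$ and $D$ as in (2.3). Replacing $D(y,\tau,\omega)$ by $D(y,(\tau_2,\tau_4,\dots),\omega)$, we may assume that for each $y\notin A$ uncountably many $\tau$ have no witness $\omega$.

Identify the segment with $[-2,2]$. Up to a constant, a linear map restricts to $x\mapsto xa$ with $a\in\mathbb R^s$, and every $a$ occurs. Write $|a|:=\max_i|a_i|$, and put $I_\nu:=[\nu-\frac14,\nu+\frac14]$ for $\nu\in\{-1,0,1\}$. Let $X$ consist of the following distinct points, where $k\geq 1$:

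- $-1$, $0$ and $1$, with $F_y:=0$;
- $x_k\in I_0$, with $F_y(x_k):=2^{-k}(e_1-e_2)$;
- $z_k\in I_{(-1)^k}$, with $F_y(z_k):=F_y(x_k)-4^{-k}e_3$;
- for even $k$, $z_k'\in I_{-1}$, with $F_y(z'_k):=F_y(x_k)+4^{-k-1}e_3$;
- the points $\xi=\xi_k^\nu(\tau,\omega)$, for embeddings $\xi^\nu_k:\mathcal K^2\to I_\nu$.

A point of the last kind has *level* $\theta:=2^{-k}(1+w(\tau))$ and value
$$F_y(\xi):=\theta\,\big(u(\omega)-2,\ w(\omega)-2,\ 3-\xi,\ 0,\dots,0\big),$$
to which we add $\theta D(y,\tau,\omega)e$ when $\nu=0$. Choose the points of $I_\nu$ with index $k$ to converge uniformly to $\nu$. Then $X$ is closed and the data are jointly continuous. Extend by Proposition 3.1 and put $p_y:=(f_y,0,e)$. Small perturbations of the constraints have no effect on this problem.

If $\xi'$ has smaller level than $\xi$, and the added term vanishes at $\xi$, then
$$\text{one of the first two components of }F_y(\xi')-F_y(\xi)\text{ is positive}.\tag{5.2}$$
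Indeed, otherwise the corresponding sequences would satisfy both $u(\omega')<u(\omega)$ and $w(\omega')<w(\omega)$, which is impossible.

*Step 1: $a=\theta e_3$ with $0\le\theta\le1$.* For odd $k$, the point $z_k$ dominates $x_k$. For even $k$, it does so if $\theta<\frac23 4^{-k}$, and $z_k'$ does so if $\theta>\frac12 4^{-k}$. Apart from the added term, the perturbed third component at a point $\xi$ of level $\theta'$ is
$$3\theta'+(\theta-\theta')\xi.\tag{5.3}$$
If $\theta'\ne\theta$, then $\xi_k^0(\tau,\omega)$ is therefore dominated by one of $\xi_k^{\pm1}(\tau,\omega)$.

Let $\theta>0$. Then $-1$ dominates $0$. Consider a point $\xi_k^0(\tau,\omega)$ of level $\theta$. It is dominated by $\xi_k^1(\tau,\omega)$ unless $D(y,\tau,\omega)=0$. If $D(y,\tau,\omega)=0$, points of smaller level cannot dominate it by (5.2), and points of larger level cannot by (5.3). Points without a level cannot either, since their first component is nonnegative. Applying (2.2) within level $\theta$, we find that the solutions in $I_0$ are exactly
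$$\{\xi_k^0(\tau,\omega)\mid2^{-k}(1+w(\tau))=\theta,\ \omega\notin Q,\ D(y,\tau,\omega)=0\}.\tag{5.4}$$

*Step 2: all other small $a$.* If $|a|\le2^{-k-3}$, a point $z\in X$ dominating $x_k$ satisfies
$$F_y(z)\le F_y(x_k)+\tfrac3{16}2^{-k}e.$$
The first two components exclude $0$, $\pm1$ and all $x_l,z_l,z_l'$ with $l\ne k$. For a point of level $\theta$, the third component would give $\theta\le\frac3{28}2^{-k}$, while the second would give $\theta\ge\frac{13}{32}2^{-k}$. So only $z_k$ and $z_k'$ can dominate $x_k$.

Suppose that $a_i\ne0$ for some $i\ne3$. Take the largest $k$ with $(-1)^ka_i>0$ and $|a|\le4^{-k}/8$. The perturbed $i$th component is larger at $z_k$ than at $x_k$. For even $k$, the perturbed third component is larger at $z_k'$ than at $x_k$. So $x_k$ is a solution.

Suppose that $a=-\theta e_3$ with $\theta>0$. Take the largest odd $k$ with $\theta\le2^{-k-3}$. The perturbed third component at $z_k$ exceeds that at $x_k$ by at least $\theta/2-4^{-k}$, which is positive for small $\theta$. Again $x_k$ is a solution. In both cases $k\to\infty$ as $a\to0$.

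*Step 3: conclusion.* The set $\mathcal S(p_y)$ contains $0$, $\pm1$ and all $z_k$. By Step 1 it contains no point $\xi_k^0(\tau,\omega)$. Two points of the form $\xi_k^{\pm1}(\tau,\omega)$ with equal values have equal levels by (5.2), and their third components then show that they coincide. It follows that each solution $\bar x\notin\{0,\pm1\}$ is the only point with its value.

Such an $\bar x$ is persistent. Indeed, (2.1) gives perturbed solutions whose perturbed values are at most that of $\bar x$, and as $q\to0$ their only possible cluster point is $\bar x$. The points $\pm1$ are persistent as limits of points $z_k$. So only the persistence of $0$ remains to be decided.

Every $\theta\in(0,1]$ is a level. If $y\in A$, the set (5.4) is therefore nonempty, and it tends to $0$ with $\theta$. Together with Step 2, this shows that $0$ is persistent.

If $y\notin A$, choose $\tau$ without a witness and with $w(\tau)$ irrational. Each level $2^{-k}(1+w(\tau))$ determines $k$ and $\tau$ uniquely, so (5.4) is empty at these levels. Hence $0$ is not persistent. Thus $p_y\in\Lambda(L\times M')$ exactly when $y\in A$. □

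We do not know whether Theorem 5.4 holds for $s=2$ and $M'=\{0\}$.
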